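# Learning-Rate Constants Change the Scaling Exponents of Dimension-Adapted Momentum

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dimension-adapted Nesterov acceleration (DANA) outscales SGD on the power law random features model, and its recommended schedule lies exactly on a stability boundary. We determine the scaling law on that boundary for the discrete algorithm with random features. It has a fifth term, whose exponent does not depend on the target and varies continuously with the *constants* in the learning rates through an explicit Gamma-function equation. The same equation gives the exact threshold for divergence. At infinite width, the new exponent holds almost surely along a single run. For hard targets, there are runs whose loss diverges while their averaged weights converge at the full DANA rate. These runs beat every non-divergent choice of the momentum learning rate.

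## 1. Introduction

A scaling law $t^{-\sigma}+d^{-\tau}$ describes the loss after $t$ samples with $d$ parameters. A common working rule says that the way hyperparameters *scale* with $t$ and $d$ determines the exponents, while their numerical prefactors, if stable, affect only constants. For stationary momentum methods on least squares, this rule is a theorem [4].

Ferbach et al. [1] showed that a time-dependent momentum rule, DANA, improves on the exponents of SGD. Its momentum learning rate decays like $t^{-\kappa_3}$. For data with covariance eigenvalues $j^{-2\alpha}$, their theorem for this decaying schedule requires $\kappa_3>1/(2\alpha)$ and small prefactors. The schedule they recommend is the limiting case $\kappa_3=1/(2\alpha)$. We ask:

> *On its stability boundary, does DANA still have a single scaling law?*

It has a continuum of them, and we compute the exponents.

**Critical DANA.** Let $g_t$ be the gradient at $\theta_t$ on one fresh sample. We index time from $1$, set $\theta_1=y_1=0$, and study
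$$y_{t+1}=\Big(1-\frac{\delta}{t}\Big)y_t+g_t,\qquad \theta_{t+1}=\theta_t-\gamma_2g_t-\gamma_3t^{-\kappa}y_{t+1},\qquad \kappa=\frac1{2\alpha}.\tag{DANA}$$
The positive constants $\gamma_2,\gamma_3,\delta$ depend on neither $t$ nor $d$.

**Main Contributions.** We identify an explicit *critical damping* $\delta_*(\alpha,\gamma_2,\gamma_3)$ and prove the following.

1. The loss is the four-term law of [1] plus a new term $t^{-(\delta-\delta_*)}$ (Theorem 3.1). This holds for every $\gamma_3>0$, with no ODE approximation or deterministic equivalent.
2. At infinite width, the new exponent describes almost every run (Theorem 3.2).
3. At infinite width, weight averaging adds exactly $(1-\kappa)^2$ to the new exponent. A divergent run can therefore outscale SGD (Theorem 4.1 and Corollary 4.2).

Related work is discussed in Appendix A.

## 2. The power law random features model

We use the power law random features model (PLRF) of [8, 3, 1]. Let $x\sim N(0,D)$ in $\mathbb R^v$, where $D=\operatorname{Diag}(D_j)$ and $D_j=j^{-2\alpha}$. Let $b_j=j^{-\beta}$, and let $W\in\mathbb R^{v\times d}$ have independent $N(0,1/d)$ entries, with $\liminf v/d>1$. The loss and the stochastic gradient are
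$$\mathscr P(\theta)=\mathbb E_x\langle x,W\theta-b\rangle^2,\qquad g_t=W^\top x_t\langle x_t,W\theta_t-b\rangle .$$
Write $P(t)=\mathbb E[\mathscr P(\theta_t)\mid W]$. The *infinite-width model*, denoted $d=\infty$, has $v=\infty$ and $W=\mathrm{Id}$. Set
$$\zeta=\frac{2\alpha+2\beta-1}{2\alpha},\qquad q=2-\kappa,\qquad \vartheta_t=t^{q},\qquad \sigma_0=q\min\{\zeta,q\}.$$
At infinite width, SGD has loss exponent $\min\{\zeta,q\}$ [3, 4], and $\sigma_0$ is the exponent that [1] predicts for DANA.

**Assumption 1.** Throughout, $2\alpha>1$, $\zeta>0$, $\gamma_2<1$, and
$$U:=\sum_{j\ge1}\frac{\gamma_2j^{-2\alpha}}{2(1-\gamma_2j^{-2\alpha})}<1,\qquad a:=\delta+\frac\kappa2>q^2 .$$

The first inequality is the usual mean-square stability condition for SGD. The second says that $\delta$ is large, which [1] also assumes. Any $\delta\ge4$ satisfies it.

## 3. Scaling laws on the stability boundary

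Define $\delta_*>\kappa/2-1$ and $\sigma_*$ by
$$\boxed{\ \frac{\Gamma(\delta_*+1+\kappa/2)}{\Gamma(\delta_*+1-\kappa/2)}=\frac{A}{1-U},\qquad A=\frac{\pi\kappa}{2\sin\pi\kappa}\,\frac{\gamma_3}{\gamma_2^{1-\kappa}},\qquad \sigma_*=\delta-\delta_* .\ }$$
Equivalently, $m(\sigma_*)=1$, where
$$m(\sigma)=U+A\,\frac{\Gamma(a+1-\kappa-\sigma)}{\Gamma(a+1-\sigma)}=U+\frac{A}{\Gamma(\kappa)}\int_0^1x^{a-\kappa-\sigma}(1-x)^{\kappa-1}\,dx .$$
The function $m$ increases from $U$ to $\infty$ on $(-\infty,a+1-\kappa)$, so the root exists and is unique. As $\gamma_3$ increases from $0$ to $\infty$, $\sigma_*$ decreases continuously from $a+1-\kappa>\sigma_0$ to $-\infty$.

**Theorem 3.1 (Five-term scaling law).** *Let $t=\lfloor d^\ell\rfloor$ with $\ell>0$ and $\ell\ne2\alpha$. As $d\to\infty$,*
$$P(t)=d^{o(1)}\Big(\underbrace{\vartheta_t^{-\zeta}}_{\text{population bias}}+\underbrace{d^{-1}\vartheta_t^{\kappa-1}}_{\text{embedding bias}}+\underbrace{\vartheta_t^{-q}}_{\text{variance}}+\underbrace{d^{-2\alpha\min\{1,\zeta\}}}_{\text{model capacity}}+\underbrace{t^{-\sigma_*}\mathbf 1_{\ell<2\alpha}}_{\text{recycled noise}}\Big),$$
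*where $o(1)\to0$ in probability over $W$.*

The first four terms are those of [1]. The fifth does not involve $\beta$, and it switches off at $\ell=2\alpha$. If $\delta<\delta_*$, the loss grows polynomially in all regimes $\ell<2\alpha$ and sits at the capacity level in all regimes $\ell>2\alpha$.

Under multiplicative noise, an expectation can be dominated by rare runs. That does not happen here.

**Theorem 3.2 (Infinite width and single runs).** *Let $d=\infty$.*

*(i) $P(t)=t^{-\min\{\sigma_0,\sigma_*\}+o(1)}$. In particular, $P(t)\to0$ if $\delta>\delta_*$ and $P(t)\to\infty$ if $\delta<\delta_*$.*

*(ii) If $\sigma_*<\sigma_0$, then almost surely the smoothed loss curve satisfies*
$$T^{-4}\sum_{t\le T}t^3\,\mathscr P(\theta_t)=T^{-\sigma_*+o(1)} .$$

Thus every real number below $\sigma_0$ is the loss exponent for some $\gamma_3$. For example, take $\alpha=1$, $\beta=3/2$, $\gamma_2=1/4$ and $\delta=4$. Then $U=1/4$, and $\Gamma(\delta_*+\frac54)/\Gamma(\delta_*+\frac34)=2\pi\gamma_3/3$.

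| $\gamma_3$ (rounded) | $\le0.718$ | $0.828$ | $1.014$ | $1.120$ |
|---|---|---|---|---|
| loss, up to $t^{o(1)}$ | $t^{-9/4}$, as in [1] | $t^{-3/2}$, as for SGD | $1$ | $t$ |

**Where the fifth term comes from.** At time $t$, about $t^\kappa$ modes have eigenvalue of order $1/t$. They oscillate quickly and retain energy for a time of order $t$. In that time, each collects momentum noise worth about $t^{-\kappa}$ times the current loss. The powers of $t$ cancel, so a constant fraction of the loss is recycled whenever $t$ doubles. Compounding this fraction produces an exponent.

## 4. Using divergent runs to outscale SGD

Recycled noise oscillates, so averaging removes much of it. Let $\bar\theta_T=T^{-1}\sum_{t=T}^{2T-1}\theta_t$. This average is not fed back into training.

**Theorem 4.1 (Averaging and exact constants).** *Let $d=\infty$.*

*(i) $\mathbb E\mathscr P(\bar\theta_T)=T^{-\min\{\sigma_0,\ \sigma_*+(1-\kappa)^2\}+o(1)}$.*

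*(ii) If $\zeta<q$, there are $C_1,C_2\in(0,\infty)$, depending only on $(\alpha,\beta,\delta)$, such that*
$$P(t)\sim\frac{C_1\gamma_3^{-\zeta}}{1-m(\sigma_0)}\,t^{-\sigma_0}\quad\text{if }\sigma_*>\sigma_0,$$
$$\mathbb E\mathscr P(\bar\theta_T)\sim C_2\gamma_3^{-\zeta}\,T^{-\sigma_0}\quad\text{if }\sigma_*>\sigma_0-(1-\kappa)^2 .$$

**Corollary 4.2 (Divergence can be the better choice).** *Let $d=\infty$ and $q\zeta<(1-\kappa)^2$, and fix $\gamma_2$ and $\delta$. On a nonempty open interval of $\gamma_3$, the smoothed loss tends to infinity almost surely, while $\bar\theta_T$ attains the DANA rate $T^{-\sigma_0}$. Its leading constant is strictly smaller than that of $\bar\theta_T$ for every $\gamma_3$ with $\delta_*\le\delta$.*

*Proof.* Take the interval on which $\sigma_0-(1-\kappa)^2<\sigma_*<0$. Apply Theorems 3.2(ii) and 4.1(ii), and note that $\gamma_3^{-\zeta}$ is decreasing. ∎

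For instance, $\alpha=2$ and $\zeta=1/4$ satisfy the hypothesis.

**Tuning the last iterate.** Let $\zeta<q$, and let $\gamma_3^c$ be the value at which $\sigma_*=\sigma_0$. Then $1-m(\sigma_0)=(1-U)(1-\gamma_3/\gamma_3^c)$. By Theorem 4.1(ii), the leading constant of $P(t)$ is minimized at
$$\gamma_3=\frac{\zeta}{1+\zeta}\,\gamma_3^c .$$

**Compute-optimal regime.** Take Phase Ia of [1], where $\zeta<1$, and suppose $\zeta<\sigma_*<q\zeta$. Theorem 3.1 reduces to $P=d^{o(1)}(t^{-\sigma_*}+d^{-2\alpha\zeta})$. With $\mathfrak f=td$ flops, the best training regime has
$$d^\star=\mathfrak f^{\,\sigma_*/(\sigma_*+2\alpha\zeta)} .$$
Changing the constant $\gamma_3$ therefore moves the compute-optimal parameter exponent through the whole interval between those of SGD and DANA.

**Conclusion, limitations and future work.** At the recommended schedule, the learning-rate constants of DANA enter its exponents, and the edge of stability is a phase of its own. We treat Gaussian data, batch size one and $2\alpha>1$. Theorems 3.2 and 4.1 are proved only at infinite width. We do not resolve the crossover at $\ell=2\alpha$ or the subpolynomial factors, and we make no claim about nonlinear models.

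# Appendix

**Outline.** Appendix B derives an exact Volterra equation, and Appendix C estimates a single mode. Appendix D computes how the kernel acts on power laws and proves Theorem 3.2(i). Appendices E, F and G prove Theorems 3.1, 3.2(ii) and 4.1.

**Notation.** Write $\gamma=\gamma_2$ and $\eta_t=\gamma_3t^{-\kappa}$. Fix $Q>q$ with $qQ<a$. Positive constants $c,C$ may depend on the fixed parameters, but not on time, $d$ or the eigenvalue. We often use $q^2=3-2\kappa+(1-\kappa)^2$.

## A. Related Work

**DANA.** The closest work is [1]. It derives the four-term law for a simplified ODE and a deterministic equivalent of the spectrum, with $\kappa_3>1/(2\alpha)$ and small constants. The boundary case is treated there heuristically and numerically. A closely related schedule was proposed heuristically in [4], and [2] applies the schedule to transformers. Our division of a mode's life into stages, its rotating-frame asymptotics and its Bessel limit follow the ODE analysis in [1].

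**Stability and other schedules.** For stationary methods, [4] proves a convergence criterion based on the total mass of the noise kernel, together with exact loss constants. The first formula in Theorem 4.1(ii) is a non-stationary analogue. Critical learning rates for constant momentum are found, up to constant factors, in [6]. Momentum schedules under label noise are optimized numerically in [7]. Infinite-memory methods can converge faster than DANA [5]; our subject is the behavior of DANA itself. To our knowledge, none of these works contains $\delta_*$ or the fifth term.

**Constants in exponents.** These are classical for step sizes $c/t$ [9] and for Nesterov's method with small damping [10], where a single mode already shows the effect. Here the effect comes from noise feedback through a growing number of modes. It is an instance of self-similarity of the second kind [11]. That averaging suppresses *additive* noise in accelerated methods is shown in [12].

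**Tools.** The Volterra approach follows [3, 4]. Adding a cross term to an energy is the standard device of hypocoercivity [13]. Estimates close to Lemma E.1 appear in [14, 15]; we include a proof for completeness.

## B. The Volterra equation

Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $\check K=W^\top DW$. Call the spectrum *regular* if $\lambda_j\asymp j^{-2\alpha}$ for $j\le d$, and $\lambda_jj^{2\alpha}\to1$ uniformly in $j\le d/\log^2d$ as $d\to\infty$. The infinite-width spectrum counts as regular. We assume regularity until Lemma E.1 verifies it. In particular, all eigenvalues satisfy $\gamma\lambda\le1-c$.

Let $\theta^\star$ minimize $\mathscr P$, with $\theta^\star=b$ if $d=\infty$. Let $X_{t,j}$ and $Y_{t,j}$ be the coordinates of $\theta_t-\theta^\star$ and $y_t$ in the eigenbasis, and let $\mathcal F_t=\sigma(W,x_1,\dots,x_{t-1})$. The coordinates of $g_t$ are $\lambda_jX_{t,j}+\xi_{t,j}$, where $\xi_t$ is centered given $\mathcal F_t$. Wick's formula and Cauchy–Schwarz give
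$$\mathbb E[\xi_{t,j}^2\mid\mathcal F_t]=\lambda_j\mathscr P(\theta_t)+\lambda_j^2X_{t,j}^2,\qquad \mathscr P(\theta_t)\check K\preceq\operatorname{Cov}(\xi_t\mid\mathcal F_t)\preceq2\mathscr P(\theta_t)\check K.\tag{B.1}$$

Consider the scalar recursion
$$Y_{t+1}=(1-\delta/t)Y_t+\lambda\chi_tX_t,\qquad X_{t+1}=X_t-\gamma\lambda\chi_tX_t-\eta_tY_{t+1}.\tag{B.2}$$
In its *random version*, the $\chi_t$ are independent and uniform on $\{0,2\}$, which reproduces the term $\lambda_j^2X_{t,j}^2$ in (B.1). In its *mean version*, $\chi_t\equiv1$. We use two solutions:

- The *signal solution* starts from $(X_1,Y_1)=(1,0)$. Put $f_\lambda(t)=\mathbb EX_t^2$.
- The *impulse solution* starts from $(X_{s+1},Y_{s+1})=(-\gamma-\eta_s,1)$. Put $k_\lambda(t,s)=\lambda^2\mathbb EX_t^2$.

These symbols refer to the random version. Their mean-version analogues $f^\circ_\lambda$ and $k^\circ_\lambda$ are no larger, by Jensen's inequality.

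Let $\mu$ have mass $\mathscr P(\theta^\star)$ at $0$ and mass $\lambda_jX_{1,j}^2$ at each $\lambda_j$. The second moments of $(X_{t,j},Y_{t,j})$ evolve like those of the random version, with an added source equal to $\lambda_jP(t)$ times the outer square of $(-\gamma-\eta_t,1)$. Hence, exactly,
$$P(t)=F(t)+\sum_{s<t}K(t,s)P(s),\qquad F(t)=\int f_\lambda(t)\,\mu(d\lambda),\qquad K=\sum_jk_{\lambda_j}.\tag{B.3}$$

## C. Estimates for a single mode

Everything in this appendix holds for both versions of (B.2).

**Lemma C.1 (Frozen modes).** *Let $S_t=t\eta_tY_t$. If $\lambda\vartheta_t\le M$, the map $(X_s,S_s)\mapsto(X_t,S_t)$ has norm at most $C_M$ and differs from its value at $\lambda=0$ by at most $C_M\lambda\vartheta_t$.*

*Consequently, there is $c_1>0$ such that, when $\lambda\vartheta_t\le c_1$, the signal solution has $X_t\ge1/2$, and the impulse solution has $X_t\le-cs^{1-\kappa}$ for $2\delta\le s\le t/2$.*

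*Proof.* Put $\delta'=\delta+\kappa-1>0$. For $\lambda=0$ and $r\ge\delta$,
$$|S_{r+1}|\le(1-\delta'/r)|S_r|,\qquad |X_{r+1}|\le|X_r|+|S_r|/r .$$
So these steps do not increase the norm $|X|+|S|/\delta'$, and the finitely many earlier steps are bounded. A positive $\lambda$ changes step $r$ by $O(\lambda r^{1-\kappa})$, and these changes sum to $O(\lambda\vartheta_t)$. This proves the first claim.

At $\lambda=0$, the signal solution is constant. The impulse solution has initial norm $O(s^{1-\kappa})$. At $\lambda=0$ it has $Y_r>0$ for all $r>s$ and $Y_r\ge c$ on $(s,2s]$, so $X_t\le-cs^{1-\kappa}$. Now take $c_1$ small. ∎

Put $Z_t=X_t+\gamma Y_t$, $\rho_t=\min\{\lambda,\eta_t\}$, and
$$\mathcal E_t=\mathbb E\Big[Z_t^2+\frac{\eta_t}{\lambda+1/\vartheta_t}Y_t^2\Big],\qquad\text{so that}\quad \mathbb EX_t^2\le C(1+\lambda/\eta_t)\,\mathcal E_t.\tag{C.1}$$

**Lemma C.2 (Energy decay).** *Every solution satisfies, for $s\le t$,*
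$$\mathcal E_t\le C\Big(\frac{1+\lambda\vartheta_s}{1+\lambda\vartheta_t}\Big)^Qe^{-c\rho_t(t-s)}\,\mathcal E_s .$$

*Proof.* We choose large constants $M_1$, $M_2$ and $t_0$, in that order. Times before $t_0$ cost a bounded factor. After $t_0$, a mode passes through at most three consecutive stages. The asserted bound is multiplicative over time intervals, so it suffices to prove it within each stage.

*Frozen stage: $\lambda\vartheta_t\le M_2$.* Here $\mathcal E_t\asymp\mathbb E(X_t^2+S_t^2)$, and the two decaying factors in the claim are bounded below. Lemma C.1 applies.

*Overdamped stage: $\lambda>M_1\eta_t$.* Let $\epsilon_t=\delta/t+(1-\delta/t)\eta_t/\gamma\asymp\eta_t$. Then (B.2) gives
$$Z_{t+1}=(1-\epsilon_t)Z_t+(\epsilon_t-\eta_t\lambda\chi_t)X_t,\qquad X_{t+1}=(1-\gamma\lambda\chi_t)X_t+O(\eta_t)(|X_t|+|Z_t|).$$
Write $u=\mathbb EX^2$ and $z=\mathbb EZ^2$. Since $\mathbb E(1-\gamma\lambda\chi)^2\le1-2\gamma\lambda(1-\gamma\lambda)$, Young's inequality yields
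$$u_{t+1}\le(1-c\lambda)u_t+C\frac{\eta_t^2}{\lambda}z_t,\qquad z_{t+1}\le(1-c\eta_t)z_t+C\eta_tu_t,\tag{C.2}$$
with $c,C$ independent of $M_1$ once $M_1$ is large. Thus $H_t=z_t+(2C/c)(\eta_t/\lambda)u_t\asymp\mathcal E_t$ satisfies $H_{t+1}\le(1-c\eta_t/2)H_t$ for large $M_1$. This suffices, because $c\eta_t/4\ge qQ/t$ for $t\ge t_0$.

*Oscillating stage: $M_2/\vartheta_t<\lambda\le M_1\eta_t$.* Let $\omega_t=\sqrt{\lambda\eta_t}$ and $V_t=\sqrt{\eta_t/\lambda}\,Y_t$. Both $\lambda$ and $1/t$ are $O(\omega_t)$. With $\Delta$ the forward difference, and up to errors $O(\omega_t^2)(|X|+|V|)$,
$$\Delta X=-\gamma\lambda\chi X-\omega V,\qquad \Delta V=\omega\chi X-\tfrac atV .$$
Put $u=\mathbb EX^2$, $w=\mathbb EV^2$ and $p=\mathbb EXV$. Up to errors $O(\omega_t^2)(u+w)$,
$$\Delta u=-2\gamma\lambda u-2\omega p,\qquad \Delta w=-\tfrac{2a}tw+2\omega p,\qquad \Delta p=\omega(u-w)-\big(\gamma\lambda+\tfrac at\big)p.\tag{C.3}$$
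For $\gamma'\in(0,\gamma]$, define
$$\psi_t=\frac{\gamma'\lambda-a/t}{\omega_t},\qquad \bar\psi_t=\frac{\gamma'\lambda+a/t}{\omega_t},\qquad H=u+w+\psi p .$$
We have $|\Delta\psi|\le\bar\psi/t$. When $\bar\psi\le1$, (C.3) gives
$$\Delta H=-(2\gamma-\gamma')\lambda u-\gamma'\lambda w-\tfrac at(u+w)-\psi\gamma\lambda p+O\big(\bar\psi/t+\omega^2\big)(u+w).\tag{C.4}$$
Take $\gamma'$ small, and then $M_2$ so large that
$$\bar\psi\le\gamma'\sqrt{M_1}+a/\sqrt{\gamma_3M_2}\le2\gamma'\sqrt{M_1}.$$
Use $|\psi p|\le(u+\bar\psi^2w)/2$, together with $\omega_t^2=\eta_t\lambda$ and $a>qQ$. For $t\ge t_0$ we obtain $\Delta H\le-(\gamma'\lambda/8+qQ/t)H$. Since $H\asymp\mathcal E$, the proof is complete. ∎

**Corollary C.3.** *The signal and impulse solutions satisfy, respectively,*
$$f_\lambda(t)\le\frac{Ce^{-c\rho_tt}}{(1+\lambda\vartheta_t)^{Q}},\qquad \lambda^2\mathcal E_t\le Cs^{2-2\kappa}\lambda^2\,\frac{(1+\lambda\vartheta_s)^{Q-1}}{(1+\lambda\vartheta_t)^Q}\,e^{-c\rho_t(t-s)}.\tag{C.5}$$
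*Moreover,*
$$K(t,s)\le Cs^{-1}(s/t)^{q^2}\qquad(s\le t/2),\tag{C.6}$$
$$k_\lambda(t,s)\le C_\varepsilon\big(\lambda^2e^{-c\lambda(t-s)}+\eta_t\rho_te^{-c\rho_t(t-s)}\big)\qquad(\varepsilon t\le s<t).\tag{C.7}$$

*Proof.* The initial energies are $1$ and $O(\eta_s/(\lambda+1/\vartheta_s))$. When $t-s\ge t/2$, the exponential in Lemma C.2 absorbs the factor $1+\lambda/\eta_t$ in (C.1). This gives (C.5), and shows that its second bound also holds for $k_\lambda(t,s)$ when $s\le t/2$.

Sum that bound over the modes. Those with $\lambda\vartheta_s\le1$ contribute $O(s^{2-2\kappa}t^{-q^2})$, because $Q>q$. The others contribute $O(s^{-\kappa}t^{\kappa-1}(s/t)^{qQ})$. This proves (C.6).

For (C.7), we may assume $s\ge t_0$. If $\lambda\le M_1\eta_s$, use (C.1) and Lemma C.2. Otherwise the mode is overdamped throughout, and $z_r\le C(\eta_s/\lambda)e^{-c\eta_t(r-s)}$ for $s<r\le t$. Inserting this into (C.2), and decreasing $c$, gives
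$$u_t\le Ce^{-c\lambda(t-s)}+C(\eta_s/\lambda)^3e^{-c\eta_t(t-s)} .$$
Multiply by $\lambda^2$. ∎

**Lemma C.4 (The critical band).** *Fix $R>1$. As $t\to\infty$, uniformly for $t/R\le s<t$ and $1/R\le\lambda t\le R$, both $k_\lambda(t,s)$ and $k_\lambda^\circ(t,s)$ equal*
$$\lambda\eta_s(s/t)^ae^{-\gamma\lambda(t-s)}\big(\sin^2\phi+o(1)\big),\qquad \phi=\sum_{s<r<t}\omega_r .$$

*Proof.* The mode is in the oscillating stage, and $\omega_r^2\asymp t^{-1-\kappa}=o(1/t)$. Take $\gamma'=\gamma$, so that $\bar\psi=o(1)$, and set $G=u-w+2ip+\frac i2\psi(u+w)$. By (C.4) and (C.3),
$$H_{r+1}=\big(1-\gamma\lambda-\tfrac ar\big)H_r+o(H_r/t),\qquad G_{r+1}=\big(1-\gamma\lambda-\tfrac ar\big)e^{2i\omega_r}G_r+o(H_r/t).$$
Initially $u=O(1)$ and $w\sim\eta_s/\lambda\to\infty$, so $H_{s+1}\sim-G_{s+1}\sim\eta_s/\lambda$. Iterate both recursions and use $2u=H+\operatorname{Re}G+o(H)$. ∎

## D. The kernel acts on power laws

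**Proposition D.1.** *Let $\sigma<q^2$. Suppose that $t\to\infty$, with either $d=\infty$, or $t\le d^\ell$ for a fixed $\ell<2\alpha$. Then*
$$\sum_{s<t}K(t,s)(t/s)^\sigma\longrightarrow m(\sigma).\tag{D.1}$$
*If $d=\infty$, then for all fixed $J$ and $L$,*
$$\liminf_{s\to\infty}\sum_{t\ge s+L}\ \sum_{j>J}k^\circ_{\lambda_j}(t,s)(t/s)^{\sigma-1}\ge m(\sigma)-U.\tag{D.2}$$

*Proof.* By (C.6), the times $s<\varepsilon t$ contribute $O(\varepsilon^{q^2-\sigma})$. By (C.7), a mode $\lambda$ contributes at most $C_\varepsilon(\lambda+\eta_t\min\{1,\lambda t\})$ over the remaining times. Hence the modes with $j>J$ and $\lambda_jt\notin[1/R,R]$ contribute at most $C_\varepsilon(J^{1-2\alpha}+R^{\kappa-1}+R^{-\kappa})$ in total.

For fixed $j$ and $n$, (B.2) gives
$$k_{\lambda_j}(t,t-n)\to\gamma^2D_j^2\,(1-2\gamma D_j+2\gamma^2D_j^2)^{n-1}.\tag{D.3}$$
The right side sums to $U$ over $j$ and $n$. The first term of (C.7) is summable in $n$, and the second contributes $O(\eta_t)$ per mode. So the contribution of the modes $j\le J$ converges to the $J$-th partial sum of $U$.

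The band $\lambda_jt\in[1/R,R]$ contains $O(t^\kappa)$ modes, and each summand is $O(t^{-1-\kappa})$. The error in Lemma C.4 is therefore negligible. Since $\omega_r$ is monotone and small, Abel summation bounds the partial sums of $e^{2i\phi}$, in either time variable, by $O(1/\omega_t)=o(t)$. A second summation by parts lets us replace $\sin^2\phi$ by $1/2$. By regularity, $\#\{j:\lambda_jt>y\}\sim(t/y)^\kappa$. Thus the contribution of the band converges to
$$\frac{\gamma_3}2\int_\varepsilon^1x^{a-\kappa-\sigma}\int_{1/R}^R\kappa y^{-\kappa}e^{-\gamma y(1-x)}\,dy\,dx .$$
Let $J,R\to\infty$ and then $\varepsilon\to0$. The inner integral becomes $\kappa\Gamma(1-\kappa)(\gamma(1-x))^{\kappa-1}$. By the reflection formula, the whole expression tends to $m(\sigma)-U$. This proves (D.1).

For (D.2), keep only $t\le Rs$ and $\lambda_js\in[1/R,R]$, and argue in the same way. As $R\to\infty$, the time integral becomes $\int_1^\infty\tau^{\sigma-1-a}(\tau-1)^{\kappa-1}d\tau$. The substitution $x=1/\tau$ turns it into the Beta integral in $m(\sigma)$. ∎

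**Corollary D.2.** *Suppose $d=\infty$, or $d$ is large and $t\le d^\ell$ for a fixed $\ell<2\alpha$.*

*(a) If $\sigma<\min\{\sigma_*,q^2\}$, the solution of (B.3) with forcing $t^{-\sigma}$ is $O(t^{-\sigma})$.*

*(b) If $\sigma_*<\sigma<q^2$, then $P(t)\ge ct^{-\sigma}$.*

*(c) If $t$ is large and $\vartheta_t/d^{2\alpha}$ is small, then $P(t)\ge c\,\mu([0,c_1/\vartheta_t])+c\,\vartheta_t^{-q}$.*

*Proof.* Beyond a fixed time, the sum in (D.1) is below a constant less than $1$ in case (a), and above $1$ in case (b). Both claims follow by induction on $t$. The induction in (b) can start because $P(1)\ge1$ and $P(t+1)\ge\gamma^2\lambda_1^2P(t)$.

For (c), put $s_0=\lceil2\delta\rceil$. Use $P(t)\ge F(t)+K(t,s_0)P(s_0)$, Lemma C.1, and $\sum_{\lambda_j\le c_1/\vartheta_t}\lambda_j^2\asymp\vartheta_t^{-q}$. ∎

**Proof of Theorem 3.2(i).** At infinite width, $\mu([0,z])\sim(\kappa/\zeta)z^\zeta$ as $z\to0$. So (C.5) gives $F(t)\le Ct^{-\sigma_0}$. The upper bound follows from (a), and the lower bound from (b) and (c). ∎

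## E. Random features

Let $\Phi(z)=z^{\min\{\zeta,q\}}+d^{-1}z^{1-\kappa}$. Note that $\Phi(d^{-2\alpha})\asymp d^{-2\alpha\min\{1,\zeta\}}$.

**Lemma E.1.** *With probability tending to one, the spectrum is regular and:*

*(i) $\mu([0,z])\le d^{o(1)}\Phi(z)$ for all $z\in[d^{-2\alpha},1]$;*

*(ii) $\mu(\{0\})\ge d^{-o(1)}\Phi(d^{-2\alpha})$;*

*(iii) $\mu([0,z])+z^q\ge d^{-o(1)}\Phi(z)$ for any given $z\asymp d^{-\tau}$ with $0<\tau<2\alpha$.*

*Proof.* We use the following bound from [16]. For $n\le n'$, the singular values of an $n\times n'$ standard Gaussian matrix lie within $\sqrt n+x$ of $\sqrt{n'}$, with probability at least $1-2e^{-x^2/2}$. All estimates below hold with probability tending to one.

*Eigenvalues.* Let $W_j$ be the rows of $W$, and let $\check K^{(j)}=\check K-D_jW_jW_j^\top$. Applying the bound to dyadic blocks of rows gives, for all $1\le k\le d$,
$$\Big\|\sum_{j>k}D_jW_jW_j^\top\Big\|\le C\sum_{n\ge k/2\ \text{dyadic}}n^{-2\alpha}(1+n/d)\le Ck^{-2\alpha}.\tag{E.1}$$
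Applying it to the first $\lfloor(1+c)d\rfloor$ rows with one row removed gives $\check K^{(j)}\succeq cd^{-2\alpha}$ for all $j\le d$.

The nonzero eigenvalues of $\sum_{j\le k}D_jW_jW_j^\top$ are comparable to $D_1,\dots,D_k$ when $k\le\lceil d/2\rceil$. They equal $(1+o(1))D_j$ when $k=\lfloor d/\log d\rfloor$. Regularity now follows from Weyl's inequalities.

*A leave-one-out formula.* Let $\theta_z$ minimize $\mathscr P(\theta)+z\|\theta\|^2$, and let $\theta_z^{(j)}$ be the minimizer with row $j$ removed. By the Sherman–Morrison formula,
$$\mathcal L(z):=\int\frac{z^2\,\mu(d\lambda)}{(\lambda+z)^2}=\mathscr P(\theta_z)=\sum_j\frac{D_j\,(b_j-\langle W_j,\theta_z^{(j)}\rangle)^2}{\big(1+D_jW_j^\top(\check K^{(j)}+z)^{-1}W_j\big)^2},\tag{E.2}$$
with $\mathcal L(0)=\mu(\{0\})$. Given the other rows, $\langle W_j,\theta_z^{(j)}\rangle$ is a centered Gaussian with variance $\|\theta_z^{(j)}\|^2/d$.

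Let $z\in[d^{-2\alpha},1]$ and $k=\lfloor z^{-\kappa}\rfloor$. The minimum-norm solution of the first $\lceil k/2\rceil$ equations $\langle W_i,\theta\rangle=b_i$ has squared norm at most $C\sum_{i\le k}b_i^2\le C(z^{\zeta-1}+\log d)$. By (E.1), the optimal ridge objective, with or without a row, is then at most $C(z^\zeta+z\log d)$. Hence
$$\|\theta_z^{(j)}\|^2\le C(z^{\zeta-1}+\log d)\quad\text{for all }j .$$

*Upper bound.* At least $\lfloor d/2\rfloor$ eigenvalues of $\check K^{(j)}$ are at most $Cz$. The projection of $W_j$ onto their eigenvectors has squared norm at least $1/4$ for all $j\le d$. So each denominator in (E.2) is at least $c\max\{1,D_j/z\}^2$. Thus, with each $N_j$ a standard Gaussian,
$$\mathcal L(z)\le C\sum_j\min\{1,z/D_j\}^2D_j\Big(b_j^2+N_j^2\,\frac{z^{\zeta-1}+\log d}{d}\Big).$$
The right side has expectation at most $C\Phi(z)\log d$, because $z^{-\kappa}\le d$. Markov's inequality, a union bound over dyadic $z$, and $\mu([0,z])\le4\mathcal L(z)$ prove (i).

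*Lower bounds.* Take $z\asymp d^{-\tau}$, or take $z=0$ and $k=d$. For $k/2<j\le k$, the denominators in (E.2) are $O(1)$. The optimal objective tends to $0$ and includes row $1$, so $\|\theta_z^{(j)}\|\ge c$.

A Gaussian variable $N$ satisfies $\Pr(|N|\le\varepsilon\|N\|_2)\le C\varepsilon$, whatever its mean. Take $\varepsilon=1/\log d$. By Markov's inequality, at least half of these numerators exceed $c\varepsilon^2D_j(b_j^2+1/d)$. Therefore
$$\mathcal L(z)\ge d^{-o(1)}\big(k^{-2\alpha\zeta}+d^{-1}k^{1-2\alpha}\big).$$
This proves (ii). For (iii), let $z'=zd^{-\varepsilon}$ with $\varepsilon$ small and fixed. The last bound and (i) give
$$d^{-q\varepsilon-o(1)}\Phi(z)\le\mathcal L(z')+z'^q\le\mu([0,z])+z^q+d^{-2\varepsilon+o(1)}\Phi(z).$$
Since $q<2$, the last term is negligible. Let $\varepsilon\to0$. ∎

**Proof of Theorem 3.1.** The first four terms sum to a quantity comparable to $\Phi(1/\vartheta_t)+\Phi(d^{-2\alpha})$.

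*The case $\ell<2\alpha$.* By (C.5) and Lemma E.1(i), $F(s)\le d^{o(1)}(\Phi(1/\vartheta_s)+\Phi(d^{-2\alpha}))$ for all $s$. The bracket is a sum of three powers of $s$ with bounded coefficients. Cap their decay exponents at some $\sigma<\min\{\sigma_*,q^2\}$, apply Corollary D.2(a) to each, and let $\sigma$ increase to this limit. This gives the upper bound.

For the lower bound, $P(t)\ge\mu(\{0\})$ and Lemma E.1(ii) give the capacity term. It dominates $\Phi(1/\vartheta_t)$ if $q\ell\ge2\alpha$. If $q\ell<2\alpha$, use Corollary D.2(c) and Lemma E.1(iii). The fifth term follows from Corollary D.2(b) if $\sigma_*<q^2$, and is at most $\vartheta_t^{-q}$ otherwise.

*The case $\ell>2\alpha$.* It suffices to show $P(t)\le C\mu(\{0\})$. Summing (C.7) over the modes gives
$$K(r,s)\le C(r-s)^{\kappa-2}+C\eta_r(r-s)^{\kappa-1}\qquad(r/2\le s<r).$$
Together with (D.3) and (C.6), this shows that $\limsup_{r,d\to\infty}\sum_sK(r,s)(s/r)^N\le U+CN^{-\kappa}$. The right side is below $1$ for large $N$. Since $F$ is bounded, induction gives $P(r)\le Cr^N$ for all $r$.

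For some $\varepsilon>0$, every mode has $\rho_r\ge t^{2\varepsilon-1}$ when $r\in[t/2,t]$. By (C.1) and (C.5), the quantities $F(r)-\mu(\{0\})$, and $K(r,s)$ for $r-s\ge t^{1-\varepsilon}$, are smaller than any power of $1/t$. Also $\sum_sK(r,s)\le U+o(1)$, because the second term of (C.7) contributes $O(d\eta_t)=o(1)$. Hence, for $r\in[t/2,t]$,
$$P(r)\le2\mu(\{0\})+\tfrac{1+U}2\max_{r-t^{1-\varepsilon}\le s<r}P(s).$$
Iterating $\lfloor t^\varepsilon/2\rfloor$ times finishes the proof. ∎

## F. Single runs

We prove Theorem 3.2(ii). Write $\mathscr P_t=\mathscr P(\theta_t)$ and $\mathbb E_t=\mathbb E[\,\cdot\mid\mathcal F_t]$. For $\sigma<\sigma_*$, part (i) shows that $\sum_tt^{\sigma-1}\mathscr P_t$ has finite mean. It is therefore finite almost surely, which gives the upper bound.

For the lower bound, fix $\sigma\in(\sigma_*,\sigma_0)$ and put $h_t=t^{\sigma-1}$. For an integer $J$ to be chosen, consider arrays $(z_{n,j})_{n\ge1,\,j>J}$ with squared norm $\sum h_n\lambda_jz_{n,j}^2$. Let $\Pi_t$ be the projection onto $n\ge t$, and define
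$$\mathbf M_t=(\mathbb E_tX_{n,j})_{n,j},\qquad \mathcal V_t=\|\Pi_t\mathbf M_t\|^2 .$$
Thus $\mathcal V_t$ is the weighted future loss of the slow modes if the noise were switched off at time $t$.

The process $\mathbf M_t$ is a martingale, and $\|\mathbf M_1\|^2\le\sum_nh_nF(n)<\infty$. Column $j$ of $\mathbf M_{s+1}-\mathbf M_s$ is $\xi_{s,j}$ times the mean impulse solution. Put $\pi_j(s)=\sum_{n>s}h_nk^\circ_{\lambda_j}(n,s)$. Splitting this sum at $n=Rs$, and using (C.7) below that point and (C.6) above it, gives
$$\sum_j\pi_j(s)\le Ch_s,\qquad \pi_j(s)\le\big(C_R(\lambda_j+\eta_s)+CR^{\sigma-q^2}\big)h_s\quad(R\ge2).\tag{F.1}$$

We work in blocks $t\le s<t+L$. Set
$$e_s=\sum_{j>J}\lambda_j(\mathbb E_tX_{s,j})^2,\quad \mathcal D=\sum_{s=t}^{t+L-1}h_se_s,\quad \mathbf a=\Pi_{t+L}\mathbf M_t,\quad \mathbf N=\Pi_{t+L}(\mathbf M_{t+L}-\mathbf M_t),$$
and $\nu=\mathbb E_t\|\mathbf N\|^2$. Then
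$$\mathcal V_{t+L}=\mathcal V_t-\mathcal D+2\langle\mathbf a,\mathbf N\rangle+\|\mathbf N\|^2 .$$

**Lemma F.1.** *There are $\varepsilon_1>0$ and $L$ with the following property. For every $\varepsilon>0$, one can choose $J$ and $t_1$ so that, for $t\ge t_1$,*
$$\nu\ge(1+\varepsilon_1)\mathcal D,\qquad \mathcal D\le\varepsilon\mathcal V_t,\qquad \mathbb E_t\langle\mathbf a,\mathbf N\rangle^2\le\varepsilon\nu\mathcal V_t .$$

*Proof.* Since $m(\sigma)>1$, we can choose $\varepsilon_1$ with $(1-\varepsilon_1)^4\frac{m(\sigma)-U}{1-U}\ge1+\varepsilon_1$. Let $p_s=\mathbb E_t\mathscr P_s$. All sums over $s$ are within the block. By (B.1) and (D.2), for large $t$,
$$\nu\ge(1-\varepsilon_1)(m(\sigma)-U)\,h_t\sum_sp_s.\tag{F.2}$$

Restarting (B.3) at time $t$ and using Jensen's inequality gives $p_s\ge e_s+\sum_{t\le r<s}K(s,r)p_r$. By (D.3) and (C.7), at bounded lags $K$ converges to a convolution kernel of total mass $U$. The resolvent of that kernel has total mass $1/(1-U)$. So there is $L_0$, independent of $L$ and $J$, such that for large $t$,
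$$\sum_sp_s\ge\frac{1-\varepsilon_1}{1-U}\sum_{s<t+L-L_0}e_s.\tag{F.3}$$

Eliminating $Y$ from (B.2) shows that $z_n=\mathbb E_tX_{n,j}$ satisfies, for $n\ge t$,
$$z_{n+2}=\big(1-(\gamma+\eta_{n+1})\lambda_j\big)z_{n+1}+\Big(1-\frac\delta{n+1}\Big)\frac{\eta_{n+1}}{\eta_n}\big(z_{n+1}-(1-\gamma\lambda_j)z_n\big).$$
As $J,t\to\infty$, this converges to $z_{n+2}=2z_{n+1}-z_n$, whose solutions are affine. For an affine sequence of length $N$, each squared term is at most $4/N$ times the sum of squares. For fixed $N$ and large $J,t$, the same holds for $(z_n)_{t\le n<t+N}$ with $5/N$, uniformly in $j>J$.

Take $N=L\ge5L_0/\varepsilon_1$. With (F.2), (F.3) and $h_s/h_t\to1$, this proves the first claim. Taking $N\ge6L/\varepsilon$ proves the second. Finally, (B.1) and Cauchy–Schwarz in each column give
$$\mathbb E_t\langle\mathbf a,\mathbf N\rangle^2\le2\|\mathbf a\|^2\sum_sp_s\sup_{j>J}\pi_j(s).$$
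The third claim now follows from (F.1) and (F.2). ∎

**Lemma F.2.** *For suitable $J$ and $t_1$, almost surely $\inf_n\mathcal V_{t_1+nL}>0$.*

*Proof.* A polynomial $\Psi$ of degree at most $n$ in Gaussian variables satisfies
$$\|\Psi\|_4\le C_n\|\Psi\|_1,\qquad \Pr(|\Psi|\le x\|\Psi\|_1)\le Cnx^{1/n}\quad(\Psi\ne0).$$
The first bound is hypercontractivity [17], and the second is the Carbery–Wright inequality [18]. Both are dimension-free, so they extend to countably many variables. In particular, $\mathcal V_t>0$ almost surely.

Condition on $\mathcal F_t$ and normalize so that $\mathcal V_t=1$. Then
$$\mathcal R:=\mathcal V_{t+L}=1+\|\mathbf N\|^2+\mathcal Z,\qquad \mathcal Z=2\langle\mathbf a,\mathbf N\rangle-\mathcal D,$$
is a nonnegative polynomial of degree at most $4L$ in the next $L$ samples. Put $p=1/(16L)$. Lemma F.1 and the Carbery–Wright inequality give
$$\mathbb E\mathcal R\ge1+c\nu,\qquad \mathbb E\mathcal Z^2\le5\varepsilon\nu,\qquad \mathbb E\mathcal R^{-2p}\le C(\mathbb E\mathcal R)^{-2p}\le C .$$
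Here and below, constants depend only on $L$ and $\varepsilon_1$. We claim that $\mathbb E\mathcal R^{-p}\le1$ when $\varepsilon$ is small.

- If $\nu\ge\nu_1$, with $\nu_1$ large, then $\mathbb E\mathcal R^{-p}\le C(1+c\nu)^{-p}\le1$.
- If $\nu\le\nu_0$, with $\nu_0$ small, use $x^{-p}\le1-p(x-1)+C(x-1)^2(1+x^{-p})$. Cauchy–Schwarz and hypercontractivity give $\mathbb E\mathcal R^{-p}\le1-pc\nu+C(\nu^2+\varepsilon\nu)\le1$.
- If $\nu_0\le\nu\le\nu_1$, the Paley–Zygmund inequality gives $\mathbb E(1+\|\mathbf N\|^2)^{-p}\le1-c'$. Splitting on the event $|\mathcal Z|\le1/2$ gives $\mathbb E\mathcal R^{-p}\le1-c'+C\sqrt{\varepsilon\nu_1}\le1$.

So $\mathcal V_{t_1+nL}^{-p}$ is a nonnegative supermartingale given $\mathcal F_{t_1}$. It is almost surely bounded. ∎

**Proof of the lower bound in Theorem 3.2(ii).** Fix a new $\varepsilon\in(0,1)$, and take $\sigma\in(\sigma_*,\sigma_0)$ with $\sigma-\sigma_*<\varepsilon(q^2-\sigma_*)$. Let $t'=\lfloor t^{1-\varepsilon}\rfloor$. By (B.1), (C.6) and part (i),
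$$\mathbb E\|\Pi_t\mathbf M_{t'}\|^2\le\sum_{n\ge t}h_n\Big(F(n)+2\sum_{s<t'}K(n,s)P(s)\Big)\le Ct^{\sigma-\sigma_0}+t^{\sigma-\sigma_*-\varepsilon(q^2-\sigma_*)+o(1)} .$$
Both exponents are negative.

By (F.1), $\mathbb E_s\|\mathbf M_{s+1}-\mathbf M_s\|^2\le Ch_s\mathscr P_s$. Stop the martingale at the first $n$ for which $\sum_{s=t'}^nh_s\mathscr P_s>t^{-\varepsilon}$. Chebyshev's inequality then gives
$$\Pr\Big(\sum_{t'\le s<t}h_s\mathscr P_s\le t^{-\varepsilon}\ \text{ and }\ \|\mathbf M_t-\mathbf M_{t'}\|^2\ge t^{-\varepsilon/2}\Big)\le Ct^{-\varepsilon/2}.$$

Apply Borel–Cantelli along $t=t_1+2^nL$. Since $\mathcal V_t^{1/2}\le\|\Pi_t\mathbf M_{t'}\|+\|\mathbf M_t-\mathbf M_{t'}\|$, Lemma F.2 forces $\sum_{t'\le s<t}h_s\mathscr P_s>t^{-\varepsilon}$ for all large $n$, almost surely. Hence
$$\sum_{s<t}s^3\mathscr P_s\ge(t')^{4-\sigma}\,t^{-\varepsilon}.$$
The left side increases with $t$, so the bound extends to all large $t$ up to a constant factor. Let $\varepsilon\to0$ along a sequence. ∎

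## G. Averaging and exact constants

**Proof of Theorem 4.1(i).** Use the mean version of (B.2), and set the impulse solution to zero for $t\le s$. Let $\bar X$ be the average of $X_t$ over $T\le t<2T$. Put $\bar f_\lambda=\bar X^2$ for the signal solution and $\bar k_\lambda(s)=\lambda^2\bar X^2$ for the impulse solution. By (B.1) and the orthogonality of martingale differences,
$$\mathbb E\mathscr P(\bar\theta_T)=\int\bar f_\lambda\,\mu(d\lambda)+\mathcal N_T,\qquad \mathcal N_T\asymp\sum_{s<2T}P(s)\sum_j\bar k_{\lambda_j}(s).$$
By Lemma C.1 and (C.5), the integral lies between $cT^{-q\zeta}$ and $CT^{-\sigma_0}$.

For the impulse solution, sum the identity $\lambda X_t=Y_{t+1}-Y_t+(\delta/t)Y_t$. This gives $\lambda|\bar X|\le(C/T)\max|Y_t|$, where the maximum is over $\max\{T,s+1\}\le t\le2T$. Use this bound when $\lambda\vartheta_T\ge1$, and (C.1) otherwise, to get
$$\bar X^2\le\frac{C\max\mathcal E_t}{1+\lambda\vartheta_T}.$$
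By (C.5), $\bar k_\lambda(s)\le Cs^{2-2\kappa}\lambda^2(1+\lambda\vartheta_T)^{-2}$. Summing over the modes,
$$\sum_j\bar k_{\lambda_j}(s)\le Cs^{2-2\kappa}T^{-q^2}.$$
Lemma C.1 gives the reverse inequality, up to a constant, for $2\delta\le s\le T/2$. Theorem 3.2(i) now yields
$$\mathcal N_T=T^{-\min\{q^2,\ \min\{\sigma_0,\sigma_*\}+(1-\kappa)^2\}+o(1)}.\tag{G.1}$$
Adding the two contributions proves (i). ∎

**Proof of Theorem 4.1(ii).** Let $\lambda=x/(\gamma_3\vartheta_T)$, with $x$ in a bounded set, and let $t=\tau T$. For $\varepsilon\le\tau\le2$, the recursion for $(X_t,S_t)$ is the Euler scheme with step $1/T$ for
$$X'=-S/\tau,\qquad S'=-\delta'S/\tau+x\tau^{1-\kappa}X,\qquad \delta'=\delta+\kappa-1,$$
up to errors $o(1/T)$ per step and martingale increments of size $O(1/T)$.

By Lemma C.1, the signal solution is within $O(\varepsilon^q)$ of $(1,0)$ at $\tau=\varepsilon$, and this discrepancy grows by at most a bounded factor. Let $T\to\infty$ and then $\varepsilon\to0$. Substituting a power series into the differential equation identifies the limit:
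$$X_{\lfloor\tau T\rfloor}\to\varphi(x\tau^q)\ \text{ in }L^2,\qquad \varphi(y)={}_0F_1\big(;1+\delta'/q;-y/q^2\big).$$
The convergence is uniform for $\tau\in[1,2]$ and bounded $x$.

We have $\mu([0,z])\sim(\kappa/\zeta)z^\zeta$, and (C.5) controls large $x$ because $Q>\zeta$. Therefore $F(T)\sim C_1(\gamma_3\vartheta_T)^{-\zeta}$ and $\int\bar f_\lambda\,d\mu\sim C_2(\gamma_3\vartheta_T)^{-\zeta}$, where
$$C_1=\kappa\int_0^\infty\varphi(x)^2x^{\zeta-1}dx,\qquad C_2=\kappa\int_0^\infty\Big(\int_1^2\varphi(x\tau^q)\,d\tau\Big)^2x^{\zeta-1}dx .$$
Both are positive because $\varphi(0)=1$.

If $\sigma_*>\sigma_0-(1-\kappa)^2$, then (G.1) gives $\mathcal N_T=o(T^{-\sigma_0})$. This proves the formula for the average.

If $\sigma_*>\sigma_0$, Corollary D.2(a) shows that $t^{\sigma_0}P(t)$ is bounded. Call its upper and lower limits $l^+$ and $l^-$. Bounded times $s$ carry vanishing weight in (D.1), by (C.6). So (B.3) gives
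$$l^+\le C_1\gamma_3^{-\zeta}+m(\sigma_0)\,l^+,\qquad l^-\ge C_1\gamma_3^{-\zeta}+m(\sigma_0)\,l^- .$$
Since $m(\sigma_0)<1$, both limits equal $C_1\gamma_3^{-\zeta}/(1-m(\sigma_0))$. ∎
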